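# Metadata-based Multi-Task Bandits with Regret Independent of the Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it cost to learn a prior while solving many bandit tasks? For $N$ Gaussian tasks with $K$ arms, horizon $T$ and $d$-dimensional features, Wan, Ge and Song bounded the regret relative to Thompson sampling with the true prior by $\tilde O(\sqrt{NdTK}+NK)$. When the random-effect covariance is nonsingular, we give an algorithm for which this regret is $O(dK\log^9(dKT))$. The bound does not depend on $N$, even logarithmically. It holds for arbitrary bounded metadata and any fixed interleaving of the tasks. Under their eigenvalue condition on the features, with condition number $\kappa$, it becomes $O(\kappa K\log^8(dKT))$, and the factor $\kappa K$ is optimal up to logarithms. The algorithm uses its estimation error as part of the randomness of posterior sampling.

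## 1 Introduction

In a multi-armed bandit (MAB), an agent learns which arm is best by trying the arms. Many applications present a large collection of such tasks, each with its own features, or *metadata*. A service that personalizes messages, for example, has one task per user and knows each user's profile. Experience with other users can supply a prior for a new one.

Wan, Ge and Song [1] formalized this problem. They measured an algorithm by its *multi-task regret* (MTR), the reward it loses relative to *oracle-TS*, which is Thompson sampling (TS) with the true prior of every task. Their main theorem concerns a modified version of their algorithm MTTS under a linear mixed model, and states that

$$MTR=\tilde O\big(\sqrt{Nd}\sqrt{TK}+NK\big). \tag{1}$$

The first term comes from error in the learned prior, and the second from forced pulls in every task.

We ask: *must the price of an unknown prior grow with the number of tasks at all?* An estimate built from $i$ tasks has squared error of order $1/i$, which is not summable, so some growth might seem unavoidable. However, oracle-TS adds Gaussian noise to its posterior mean on purpose. A Gaussian estimation error can replace part of that noise without changing its distribution.

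The difficulty is that TS needs fresh noise in every round. Splitting one estimate into $T$ independent pieces requires precision of order $T$. We show that polylogarithmic precision suffices, provided the estimate is spent only on arms that come close to winning a round.

**Contribution.** First, we give a single-task routine that reproduces the whole trajectory of oracle-TS within total variation $\varepsilon$. It needs one Gaussian observation of the prior mean, with precision $O(\log^6(KT/\varepsilon))$. Second, we use it to build Multi-task Imitation TS (MITS), whose multi-task regret is independent of $N$ and polylogarithmic in $T$. Like (1), the bound is worst-case in the regression parameter. Unlike (1), it needs no distributional assumption on the metadata. Third, we prove a lower bound that matches our rate, up to logarithms, under the eigenvalue condition of [1].

## 2 Related Work

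The closest work is [1], whose proof adapts the prior alignment technique of Bastani et al. [2]. Without metadata, Kveton et al. [3] pay $\tilde O(K\sqrt N T^2)$ for learning the prior. Peleg et al. [4] obtain $\tilde O(\sqrt{NT})$ in linear bandits, with dimension factors suppressed, and also learn the covariance. Both force exploration in every task. Simchowitz et al. [5] show that a prior that is wrong by $\varepsilon$ in total variation costs $\tilde O(T^2\varepsilon)$ per task.

Basu et al. [6] and Hong et al. [7] analyze hierarchical TS. They bound its total Bayes regret, averaged over the shared parameter, and attribute a term of order $\sqrt{NT}$ to learning that parameter. We know of no published bound on the multi-task regret in this model that avoids polynomial growth in $N$.

Several of our tools are borrowed. Splitting a Gaussian observation into independent parts is known as data fission [8]. Smith and Thakurta [9] simulate adaptively chosen Gaussian queries from a single observation, and Lemma 1 is a matrix form of their idea. Ou et al. [10] treat the sampling noise of TS as a privacy mechanism, with a charge in every round. Paying only for close calls is in the spirit of the sparse vector technique [11], and our order of inspecting arms resembles Weitzman's search rule [12]. Running a frequentist algorithm on the earliest tasks follows [2, 4]. The $\log^2T$ Bayes regret rate in Lemma 6 is classical [13, 14].

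The new steps are the polylogarithmic bound on the information that imitation consumes, and a pooling scheme that makes the imitation errors summable for arbitrary metadata.

## 3 Metadata-based Multi-task MAB

We use the linear mixed model of [1]. Task $i$ has metadata $x_i$, revealed on arrival, and a feature matrix $\Phi_i\in\mathbb R^{K\times d}$ with rows $\phi_{i,a}^T=\phi(x_i,a)^T$. Its mean reward vector is

$$r_i=\mu_i+\delta_i,\qquad \mu_i=\Phi_i\theta,\qquad \delta_i\overset{iid}{\sim}\mathcal N(0,\Sigma).$$

At its $t$-th decision point the agent pulls $A_{i,t}$ and observes $r_{i,A_{i,t}}$ plus independent $\mathcal N(0,\sigma^2)$ noise. The vector $\theta$ is fixed and unknown, while $\Sigma$ and $\sigma$ are known.

Task $i$ has $T_i\le T$ decision points, and $K,T\ge2$. Tasks may be interleaved in any order, and we number them by first appearance. The metadata and the order are independent of the random effects, the noise and the agent's randomness.

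Oracle-TS runs TS on task $i$ with prior $\mathcal N(\mu_i,\Sigma)$. If $A^{\mathcal O}_{i,t}$ denotes its action, then

$$MTR(N,\{T_i\})=\mathbb E\sum_{i\le N}\sum_{t\le T_i}\big(r_{i,A^{\mathcal O}_{i,t}}-r_{i,A_{i,t}}\big).$$

This is the agent's Bayes regret minus that of oracle-TS.

## 4 Algorithm: MITS

MITS takes as input $T$ and two constants from Assumption 1 below. The constant $\rho$ bounds the feature norms. The constant $\beta$ bounds the prior means, and both $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/\beta,\beta]$.

### 4.1 Imitating oracle-TS in one task

We drop the task index. Before round $t$, let $n_{t,a}$ and $s_{t,a}$ be the number of pulls and the total reward of arm $a$. For a prior mean $\nu$, the posterior is $\mathcal N(m_t(\nu),S_t)$, where

$$S_t=\big(\Sigma^{-1}+\sigma^{-2}\operatorname{diag}(n_t)\big)^{-1},\qquad m_t(\nu)=S_t\big(\Sigma^{-1}\nu+\sigma^{-2}s_t\big).$$

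For an integer *level* $L\ge1+\log T$, define

$$\Lambda_L=2^{12}\beta^7L^6,\quad \gamma=\frac1{8L},\quad v_{t,a}=\frac1{\beta(1+n_{t,a})},\quad w_{t,a}=2\gamma\sqrt{Lv_{t,a}},\quad u_{t,a}=\Sigma^{-1}S_te_a .$$

Let $D_t=\operatorname{diag}(v_t)$. Comparing inverses gives

$$D_t\preceq S_t\preceq\beta^2D_t. \tag{2}$$

The posterior sample of oracle-TS can therefore be generated as

$$\tilde r_{t,a}=m_{t,a}(0)+\xi_{t,a}+\big[u_{t,a}^T\mu+\zeta_{t,a}\big], \tag{3}$$

where $\xi_t\sim\mathcal N(0,S_t-\gamma^2D_t)$ and $\zeta_t\sim\mathcal N(0,\gamma^2D_t)$ are drawn independently.

Only the bracket in (3) involves $\mu$, and it is a noisy linear query about $\mu$. Algorithm 1 answers such queries from an observation $Y\sim\mathcal N(\mu,I/\Lambda_L)$. It asks them only when they could affect the action.

> **Algorithm 1: Imitate$(L,Y)$**
>
> Draw $W\sim\mathcal N(0,I/\Lambda_L)$. Set $\mu^0=Y+W$, $J=\Lambda_LI/2$ and $b=J(Y-W)$.
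>
> *Query$(q)$.* If $J-qq^T$ is not positive definite, abort and pull arm 1 from now on. Otherwise draw $Z\sim\mathcal N(q^TJ^{-1}b,\,1-q^TJ^{-1}q)$, update $(J,b)\leftarrow(J-qq^T,\,b-qZ)$, and return $Z$.
>
> In round $t$:
>
> 1. Draw $\xi_t$. If $t=1$ and some arm $a$ has $\xi_{1,a}>\max_{a'\ne a}\xi_{1,a'}+2\beta+2$, pull $a$ and end the round. We call this a *free pull*.
> 2. Give each arm the index $m_{t,a}(\mu^0)+\xi_{t,a}+w_{t,a}$ and mark it unopened.
> 3. While the arm $a$ with the largest index is unopened, open it and replace its index by
> $$m_{t,a}(0)+\xi_{t,a}+\gamma\sqrt{v_{t,a}}\cdot\text{Query}\big(u_{t,a}/(\gamma\sqrt{v_{t,a}})\big).$$
> 4. Pull the arm with the largest index.

A free pull is chosen without looking at any reward. It therefore provides data about $\theta$ with no selection bias.

### 4.2 Sharing information across tasks

MITS keeps a *pool* of records, with at most one for each task and arm. Each task $j$ draws an independent vector $\omega_j\sim\mathcal N(0,\beta I-\Sigma)$. A pooled reward $R$ from arm $a$ of task $j$ is stored as $\bar R_{j,a}=R+\omega_{j,a}$. This makes the errors of the records independent, with common variance $\tau^2=\beta+\sigma^2$.

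Let $G=\sum\phi_{j,a}\phi_{j,a}^T$ be the current Gram matrix of the pool. For a sufficiently large universal constant $C_0$, set

$$\ell=\log(\rho dKT),\qquad L_0=\lceil C_0\beta^3\ell\rceil,\qquad H_L=\tau^2\Lambda_L+1,\qquad \lambda_L=e^{-2L}.$$

Task $i$ *passes level $L$* if

$$G+\lambda_LI\succeq H_L\Phi_i^T\Phi_i. \tag{4}$$

In that case, let $G_{-i}$ be the Gram matrix of the records from other tasks, let $V=G_{-i}+\lambda_LI$, and put

$$Y_i=\Phi_iV^{-1}\sum_{(j,a):\,j\ne i}\phi_{j,a}\bar R_{j,a}+\mathcal N\big(0,\ \Lambda_L^{-1}I-\tau^2\Phi_iV^{-1}G_{-i}V^{-1}\Phi_i^T\big). \tag{5}$$

The proof of Lemma 4 shows that the added covariance is positive semidefinite.

> **Algorithm 2: MITS**
>
> At a decision point of a task $i$ that has not yet been handed over:
>
> 1. If it passes level $L_0$, let $L_i$ be the largest level in $[L_0,L_0+i]$ that it passes. Hand it over to Imitate$(L_i,Y_i)$. If this is the task's first decision point and the pull is free, add that pull to the pool.
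> 2. Otherwise, if it has unpulled arms, make a *forced pull* of the one maximizing $\phi_{i,a}^T(G+\lambda_{L_0}I)^{-1}\phi_{i,a}$. Add the pull to the pool.
> 3. Otherwise, hand it over to UCB with horizon $T$.
>
> The receiving routine starts from an empty history and makes the current and all later decisions of the task.

An optional *warm start* of length $M_0$ overrides these rules at first. Call a decision point *early* if it is among the first $K$ of its task. At each of the first $M_0$ early decision points, MITS makes a forced pull of a uniformly random unpulled arm and adds it to the pool.

## 5 Regret Analysis

We write $X\lesssim X'$ if $X\le C\beta^CX'$ for a universal constant $C$.

**Assumption 1.** For known constants $\beta\ge2$ and $\rho\ge1$, and for all $i$ and $a$,

$$\|\theta\|\le1,\quad \|\phi_{i,a}\|\le\rho,\quad |\phi_{i,a}^T\theta|\le\beta,\quad \beta^{-1}\le\sigma^2\le\beta,\quad \beta^{-1}I\preceq\Sigma\preceq\beta I.$$

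**Assumption 2 (optional).** The metadata are i.i.d. and independent of the order. Moreover, $\mathbb E\,\Phi_i^T\Phi_i\succeq Kc_1I$ and $\|\Phi_i^T\Phi_i\|\le KC_1$. We write $\kappa=C_1/c_1$.

After rescaling the features, the first three conditions of Assumption 1 follow from Assumption 2 of [1]. Our Assumption 2 is their Assumption 1. We discuss the lower bound on $\Sigma$ below.

**Theorem 1.** *Let Assumption 1 hold. For every $N$ and every order of interactions:*

*(a) MITS without a warm start satisfies, for arbitrary metadata,*
$$MTR(N,\{T_i\})\lesssim dK\log^9(\rho dKT).$$

*(b) Under Assumption 2, MITS with $M_0=\lceil2\kappa KH_{L_0}\rceil$ satisfies*
$$MTR(N,\{T_i\})\lesssim \kappa K\log^8(\rho dKT).$$

The proof, in Appendix B, controls more than expected reward. Let $TV_i$ be the total variation distance between the laws, under MITS and under oracle-TS, of $(x_i,r_i)$ together with the full history of task $i$.

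**Corollary 1.** *For every $N$, we have $\sum_{i\le N}TV_i\lesssim dK\ell^7$ in case (a), and $\sum_{i\le N}TV_i\lesssim\kappa K\ell^6$ in case (b).*

Both statements rest on the following single-task result, proved in Appendix A.

**Theorem 2.** *Let $\Sigma$ and $\sigma$ satisfy Assumption 1, let $\|\mu\|_\infty\le\beta$, and let $r\sim\mathcal N(\mu,\Sigma)$. Suppose $Y\sim\mathcal N(\mu,I/\Lambda_L)$ is independent of $r$ and of the reward noise. Then the joint laws of $r$ and the $T$-round history under Imitate$(L,Y)$ and under oracle-TS are within total variation $7KTe^{-L}$.*

Appendix C proves the lower bound.

**Theorem 3.** *Take integers $\kappa\ge1$, $K\ge2$, $N\ge\kappa$ and $T_i=T\ge K$. There is a family of instances with $d=\kappa K$, differing only in $\theta$, on which every algorithm has worst-case multi-task regret at least $\kappa K/25$. The instances satisfy Assumption 2 with ratio $\kappa$, and Assumption 1 with $\rho=\sqrt\kappa$ and $\beta=O(\log(NKT))$.*

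**Discussions.** Table 1 compares the rates. The bound (1) is stated for $d=o(N)$ and $K<\min(N,T)$. In that range, $dK$ is smaller than each of its two terms. When $c_1$ and $C_1$ are constants, as in [1], Theorem 1(b) replaces (1) by $K$ times a polylogarithm that does not involve $N$.

| | Metadata | MTR |
|---|---|---|
| Meta-TS [3] | none | $K\sqrt NT^2+NK$ |
| Modified MTTS [1] | Assumption 2, constant $\kappa$ | $\sqrt{NdTK}+NK$ |
| MITS | arbitrary | $dK$ |
| MITS with warm start | Assumption 2 | $\kappa K$ |
| Lower bound | Assumption 2 | $\kappa K$ |

*Table 1: Multi-task regret with logarithms hidden. Those hidden for MITS do not involve $N$.*

Take $N$ polynomial in $\kappa KT$ in Theorem 3. Then $\beta$ is logarithmic, so Theorem 1(b) is tight up to logarithms. The same instances show that the linear dependence on $d$ in part (a) is necessary. For arbitrary metadata, a factor $K$ remains between our upper and lower bounds.

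The assumptions listed in [1] bound $\Sigma$ only from above. We also bound it from below, as in [4], and no uniform bound free of $N$ can hold without some such condition. If $\Sigma=0$ and $\Phi_i=I_2$, then oracle-TS has no regret, while the agent faces one two-armed bandit of horizon $NT$. The minimax regret of that problem is $\Omega(\sqrt{NT})$ [15, Theorem 15.2].

## 6 Discussion

We have shown that, against oracle-TS, the price of learning a metadata-dependent Gaussian prior stays bounded however many tasks arrive.

The results have several limits. First, they concern MITS and do not determine the regret of unmodified MTTS. Second, MITS needs an upper bound on the horizon, and its constants and logarithmic powers are large. We make no claim about its empirical performance. Third, the order of interactions may not react to rewards. Finally, Lemma 1 uses Gaussian errors of known covariance, so Bernoulli rewards and unknown variance components would need a different argument.

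## References

[1] R. Wan, L. Ge, R. Song. Metadata-based multi-task bandits with Bayesian hierarchical models. arXiv:2108.06422, 2021.

[2] H. Bastani, D. Simchi-Levi, R. Zhu. Meta dynamic pricing: Transfer learning across experiments. *Management Science*, 2022.

[3] B. Kveton et al. Meta-Thompson sampling. arXiv:2102.06129, 2021.

[4] A. Peleg, N. Pearl, R. Meir. Metalearning linear bandits by prior update. AISTATS, 2022.

[5] M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509, 2021.

[6] S. Basu, B. Kveton, M. Zaheer, C. Szepesvári. No regrets for learning the prior in bandits. arXiv:2107.06196, 2021.

[7] J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh. Hierarchical Bayesian bandits. AISTATS, 2022.

[8] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.

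[9] A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.

[10] T. Ou, M. Avella Medina, R. Cummings. Thompson sampling itself is differentially private. arXiv:2407.14879, 2024.

[11] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[12] M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

[13] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

[14] A. Atsidakou et al. Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136, 2023.

[15] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

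## Appendix A: Proof of Theorem 2

### A.1 The queries are answered exactly

**Lemma 1.** *Suppose $b\sim\mathcal N(J\mu,J)$ and $J'=J-qq^T\succ0$. Then the answer $Z$ to Query$(q)$ is $\mathcal N(q^T\mu,1)$. The vector $b'=b-qZ$ is $\mathcal N(J'\mu,J')$ and is independent of $Z$.*

*Proof.* Since $J'\succ0$, we have $q^TJ^{-1}q<1$, so $Z$ is well defined. The pair $(b,Z)$ is jointly Gaussian, with $\mathbb EZ=q^T\mu$, $\operatorname{Var}Z=1$ and $\operatorname{Cov}(b,Z)=q$. Hence $\mathbb Eb'=J'\mu$, $\operatorname{Cov}(b',Z)=0$ and $\operatorname{Cov}(b')=J'$. ∎

The vectors $Y+W$ and $Y-W$ are independent, each with law $\mathcal N(\mu,2I/\Lambda_L)$. So initially $b\sim\mathcal N(J\mu,J)$, independently of $\mu^0$, $r$, the reward noise and the standard normal vectors that generate the $\xi_t$.

The routine uses $b$ only through the answers. Applying Lemma 1 inductively, conditionally on those variables and the earlier answers, shows that each answer is $q^T\mu$ plus a fresh standard normal variable.

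We may therefore analyze an *ideal run* in which answers are generated in this way, with the same abort rule. Each pair $(t,a)$ is queried at most once, so we draw its standard normal variable in advance.

Run oracle-TS through (3), using these variables for $\zeta$. Give it the same $r$, the same reward noise and the same standard normal vectors for $\xi$. The oracle's run is independent of $\mu^0$. In the rest of this appendix, $n_t$, $S_t$ and $\tilde r_t$ refer to the oracle's run.

### A.2 Close calls are rare

Call $a$ a *contender* in round $t$ if $\tilde r_{t,a}+2w_{t,a}\ge\max_{a'}\tilde r_{t,a'}$. Let $E_1$ be the event that, for all $a$ and $n$, arm $a$ is a contender in at most $6L$ rounds with $n_{t,a}=n$.

**Lemma 2.** $\mathbb P(E_1^c)\le3KTe^{-L}$.

*Proof.* Condition on the oracle's samples and rewards before round $t$. Let $P=\mathcal N(m_t(\mu),S_t)$, and let $P'$ be its translate by $2w_{t,a}e_a$. Let $B$ be the set of vectors whose largest coordinate is $a$. Then $a$ is pulled with probability $\pi=P(B)$ and is a contender with probability $\bar\pi=P'(B)$.

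Under $P'$, the variable $\log(dP'/dP)$ is $\mathcal N(\eta^2/2,\eta^2)$. By (2),

$$\eta^2=4w_{t,a}^2(S_t^{-1})_{aa}\le16\gamma^2L=\frac1{4L}.$$

This variable therefore exceeds $1$ with probability at most $\exp(-2L(7/8)^2)\le e^{-L}$. Consequently,

$$\bar\pi\le e\,\pi+e^{-L}.$$

Call $(t,a)$ *typical* if $\bar\pi>2e^{-L}$, a property determined by the past. The probability that any atypical pair is a contender is at most $2KTe^{-L}$.

For a typical pair, $\pi\ge\bar\pi/(2e)\ge\bar\pi/6$. A pulled arm is always a contender. Thus, given the past and given that a typical pair is a contender, the arm is pulled with probability at least $1/6$.

A pull increases $n_{t,a}$. For fixed $(a,n)$, more than $6L$ typical contentions at count $n$ therefore occur with probability at most $(5/6)^{6L}\le e^{-L}$. A union bound over the $KT$ pairs $(a,n)$ completes the proof. ∎

### A.3 Close calls consume little information

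**Lemma 3.** *On $E_1$,*

$$\sum_{(t,a)\ \mathrm{contender}}\frac{u_{t,a}u_{t,a}^T}{\gamma^2v_{t,a}}\preceq1536\,\beta^7L^6I\prec\frac{\Lambda_L}2I.$$

*Proof.* Fix a unit vector $z$. Put $y_t=S_t\Sigma^{-1}z$, so that $y_{t,a}=u_{t,a}^Tz$, and let $g_{t,a}=(1+n_{t,a})y_{t,a}$. The quadratic form of the sum at $z$ is

$$\frac\beta{\gamma^2}\sum_{(t,a)\ \mathrm{contender}}\frac{g_{t,a}^2}{1+n_{t,a}}\le64\beta L^2\cdot6L\cdot L\cdot\sum_a\max_{t\le T}g_{t,a}^2. \tag{6}$$

Here we used $E_1$ and $\sum_{n=0}^{T-1}(1+n)^{-1}\le L$.

We bound the last sum by the dyadic argument of Rademacher and Menshov, which avoids a factor $K$. The identity $S_t^{-1}y_t=\Sigma^{-1}z$ gives

$$g_t=y_t+\sigma^2\Sigma^{-1}(z-y_t),\qquad g_1=z.$$

For $t<t'$ we have $0\preceq S_t-S_{t'}\preceq\beta I$. Also $\|I-\sigma^2\Sigma^{-1}\|\le\beta^2$. Therefore

$$\|g_t-g_{t'}\|^2\le\beta^5\,z^T\Sigma^{-1}(S_t-S_{t'})\Sigma^{-1}z.$$

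Over any family of non-overlapping intervals $[t,t']$, these bounds sum to at most $\beta^5z^T\Sigma^{-1}z\le\beta^6$.

Let $m=\lceil\log_2T\rceil$. Every interval $[1,t]$ with $t\le T$ splits into at most $m$ intervals of the form $[1+k2^j,\,1+(k+1)2^j]$, with $0\le j<m$. By Cauchy–Schwarz,

$$\max_tg_{t,a}^2\le(m+1)\Big(z_a^2+\sum_{[t,t']}(g_{t,a}-g_{t',a})^2\Big),$$

where the sum runs over all such dyadic intervals in $[1,T]$. Summing over $a$, each of the $m$ scales contributes at most $\beta^6$. Since $m+1\le2L$,

$$\sum_a\max_tg_{t,a}^2\le(m+1)(1+m\beta^6)\le4\beta^6L^2.$$

Substituting this into (6) proves the lemma. ∎

### A.4 The two runs agree

Let $E_2$ be the event that $\|\zeta_1\|_\infty\le1$ and that

$$|u_{t,a}^T(\mu-\mu^0)+\zeta_{t,a}|\le w_{t,a}\quad\text{for all }t,a. \tag{7}$$

By (2) and $S_t\preceq\beta I$, we have $\|u_{t,a}\|^2\le\beta^3(S_t)_{aa}\le\beta^5v_{t,a}$. Given the oracle's past, the variable in (7) is thus centered Gaussian with variance at most

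$$2\beta^5v_{t,a}/\Lambda_L+\gamma^2v_{t,a}\le2\gamma^2v_{t,a}.$$

It violates (7) with probability at most $2e^{-L}$. Likewise, $\mathbb P(|\zeta_{1,a}|>1)\le2e^{-L}$. Hence $\mathbb P(E_2^c)\le4KTe^{-L}$.

We show by induction that the ideal run and the oracle take the same actions on $E_1\cap E_2$, and that only contenders are queried. A free pull agrees with the oracle, because $|\mu_a+\zeta_{1,a}|\le\beta+1$ for every $a$.

In any other round, (7) places the initial index of arm $a$ in $[\tilde r_{t,a},\,\tilde r_{t,a}+2w_{t,a}]$. Opening the arm changes its index to $\tilde r_{t,a}$. The largest index is therefore always at least $\max_{a'}\tilde r_{t,a'}$, so every queried arm is a contender. By Lemma 3, no query aborts.

When the loop ends, the largest index belongs to an opened arm. That arm maximizes $\tilde r_t$, and the maximizer is almost surely unique. This completes the induction, and $\mathbb P(E_1^c\cup E_2^c)\le7KTe^{-L}$ proves Theorem 2. ∎

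## Appendix B: Proofs of Theorem 1 and Corollary 1

Let $M$ be the total number of forced pulls. Write $\operatorname{ran}(r)=\max_ar_a-\min_ar_a$. Given the metadata,

$$\mathbb E\operatorname{ran}(r_i)^2\le8K\beta^2,\qquad \mathbb E\operatorname{ran}(r_i)\le2\beta+2\sqrt{2\beta\log K}. \tag{8}$$

### B.1 The cost of an imitated task

Which pulls enter the pool, when tasks are handed over, and which levels they receive do not depend on any reward. These choices are functions of the metadata, the order, the warm-start randomness and the standard normal vectors behind each task's first draw $\xi_1$.

Let $\mathcal D_i$ be the σ-field generated by all these variables except task $i$'s own normal vector. All such choices up to the handover of task $i$, including $L_i$, are $\mathcal D_i$-measurable.

**Lemma 4.** *Condition on $\mathcal D_i$, and suppose task $i$ is handed to Imitate. The law of $r_i$ and the subsequent history is within total variation $8KTe^{-L_i}$ of its law under a fresh run of oracle-TS. The expected regret after the handover exceeds that of oracle-TS on the whole task by at most*

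$$\varepsilon_i=8\beta KT^{3/2}e^{-L_i/2}.$$

*Proof.* Write $L=L_i$. Given $\mathcal D_i$, the records from other tasks are independent $\mathcal N(\phi_{j,a}^T\theta,\tau^2)$ variables, because $\delta_j+\omega_j\sim\mathcal N(0,\beta I)$. They are independent of $\delta_i$, of task $i$'s reward noise and of the randomness of its routine.

Task $i$ contributes at most $\Phi_i^T\Phi_i$ to $G$. So (4) gives $V\succeq\tau^2\Lambda_L\Phi_i^T\Phi_i$, or equivalently

$$\Phi_iV^{-1}\Phi_i^T\preceq(\tau^2\Lambda_L)^{-1}I.$$

Since $G_{-i}\preceq V$, the added covariance in (5) is positive semidefinite. Thus $Y_i$ is Gaussian with covariance $I/\Lambda_L$. Its bias has norm

$$\|\lambda_L\Phi_iV^{-1}\theta\|\le\lambda_L\|\Phi_iV^{-1/2}\|\,\|V^{-1/2}\|\le\frac{e^{-L}}{\tau\sqrt{\Lambda_L}}.$$

By Pinsker's inequality, $Y_i$ is within total variation $e^{-L}$ of $\mathcal N(\mu_i,I/\Lambda_L)$. Theorem 2 now gives the first claim.

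Couple the two runs so that they differ with probability at most $8KTe^{-L}$. By (8) and Cauchy–Schwarz, that event contributes regret at most $T(8K\beta^2\cdot8KTe^{-L})^{1/2}=\varepsilon_i$. Finally, Imitate runs for at most $T_i$ rounds, and the oracle's regret is nonnegative in each round. ∎

### B.2 Counting informative records

The *$L$-leverage* of a feature vector $\phi$ is $\phi^T(G+\lambda_LI)^{-1}\phi$. For a record, we evaluate it just before the record enters the pool. Taking a trace shows that, if task $i$ fails level $L$, then

$$\sum_a\phi_{i,a}^T(G+\lambda_LI)^{-1}\phi_{i,a}>1/H_L. \tag{9}$$

**Lemma 5.** *Let $L\ge L_0$. Suppose $m$ records have $L$-leverages $h_1,\dots,h_m$ with $\sum_j\min(1,h_j)\ge m/(KH_L)$. Then $m\lesssim dKL^7$.*

*Proof.* Deleting the other records only increases these leverages. The elliptical potential inequality [16, Lemma 11] then gives

$$\sum_j\min(1,h_j)\le2d\log\Big(1+\frac{m\rho^2}{d\lambda_L}\Big).$$

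Put $x=m/(dKH_L)$ and $A=KH_L\rho^2/\lambda_L$. Then

$$x\le2\log(1+Ax)\le2\log(1+A)+2\log(1+x)\le2\log(1+A)+x/2+2.$$

So $x\lesssim L$. The claim follows because $H_L\lesssim L^6$. ∎

**Forced pulls without a warm start.** Consider a task with $k\ge1$ forced pulls, none from the warm start. Let $h_1,\dots,h_k$ be their $L_0$-leverages. Leverages decrease as the pool grows, and step 2 is greedy, so $h_1\ge\dots\ge h_k$. Applying (9) just before the last of these pulls gives

$$\frac1{H_{L_0}}<\sum_{j\le k}h_j+(K-k)h_k\le\frac Kk\sum_{j\le k}h_j.$$

Hence $\sum_{j\le k}\min(1,h_j)\ge k/(KH_{L_0})$. Summing over all such tasks and applying Lemma 5, their forced pulls number $\lesssim dKL_0^7$. In case (a), therefore,

$$M\lesssim dKL_0^7. \tag{10}$$

**Forced pulls with a warm start.** If the warm start never finishes, then $M\le M_0$. Otherwise, condition on the order, which fixes the number $k_j$ of warm-start pulls in task $j$. The Gram matrices $X_j$ of these pulls are independent, with $\|X_j\|\le KC_1$ and $\mathbb EX_j\succeq k_jc_1I$.

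We use the matrix Chernoff bound [17]. If independent positive semidefinite $d\times d$ matrices satisfy $\|X_j\|\le R$ and $\sum_j\mathbb EX_j\succeq\nu I$, then

$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_jX_j\big)\le\nu/2\Big)\le de^{-\nu/(8R)}.$$

Take $R=KC_1$ and $\nu=M_0c_1\ge2KC_1H_{L_0}$. Except with probability $de^{-H_{L_0}/4}\le de^{-3L_0}$, every task passes level $L_0$ once the warm start ends, and no further pull is forced.

On the exceptional event, tasks that took part in the warm start make at most $KM_0$ forced pulls. The other tasks make $\lesssim dKL_0^7$, as above. Since $e^{L_0}\ge dK$, in case (b) we obtain

$$\mathbb EM\lesssim\kappa KL_0^6. \tag{11}$$

### B.3 The imitation errors are summable

We first bound from below the probability of a free pull of a given arm $a$. At every level, the covariance of $\xi_1$ lies between $I/(2\beta)$ and $\beta I$. Put

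$$\alpha=\sqrt{2\beta\log(4K)},\qquad c=2\alpha+2\beta+3.$$

A union bound gives $\mathbb P(\|\xi_1\|_\infty\le\alpha)\ge1/2$. The likelihood ratio for a shift by $ce_a$ has second moment at most $e^{2\beta c^2}$. By Cauchy–Schwarz,

$$\mathbb P\big(\|\xi_1-ce_a\|_\infty\le\alpha\big)\ge p:=\tfrac14e^{-2\beta c^2}.$$

This event produces a free pull of $a$. Note that $\log(1/p)=O(\beta^3\log K)$.

Let $\mathcal U$ be the set of tasks with no forced pull. These tasks are handed to Imitate on arrival. For $L>L_0$, let $N_L$ count those with $L_i=L-1<L_0+i$. Each of them fails level $L$. By (9), it has an arm whose $L$-leverage exceeds $1/(KH_L)$.

Both the event that task $i$ is counted and the choice of this arm are $\mathcal D_i$-measurable. With conditional probability at least $p$, the arm is pulled for free and enters the pool. Lemma 5 bounds the number of records with such leverage, so

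$$p\,\mathbb EN_L\lesssim dKL^7.$$

The remaining tasks in $\mathcal U$ have $L_i=L_0+i$. It follows that

$$\mathbb E\sum_{i\in\mathcal U}e^{-L_i/2}\le\sum_{i\ge1}e^{-(L_0+i)/2}+\sum_{L>L_0}e^{-(L-1)/2}\,\mathbb EN_L\lesssim\frac{dK}p\,e^{-L_0/4}.$$

The implied constant does not depend on $C_0$. After multiplying by $8\beta KT^{3/2}$, the factor in front of $e^{-L_0/4}$ has logarithm $O(\beta^3\ell)$. A sufficiently large universal $C_0$ therefore ensures that

$$\mathbb E\sum_{i\in\mathcal U}\varepsilon_i\le1,\qquad\text{and}\qquad\varepsilon_i\le1\ \text{ for every imitated task}. \tag{12}$$

### B.4 Completing the proofs

**Lemma 6.** *Given $\mathcal D_i$, a task handed to UCB has expected regret $\lesssim K\log^2(KT)$ after the handover.*

*Proof.* For fixed $r_i$ with gaps $\Delta_a$, UCB with confidence parameter $T^{-2}$ has regret at most

$$3\sum_a\Delta_a+16\sigma^2\log T\sum_{a:\Delta_a>0}\Delta_a^{-1}$$

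by [15, Theorem 7.1], rescaled to noise variance $\sigma^2$.

Given the other coordinates, $r_{i,a}$ is Gaussian with variance $1/(\Sigma^{-1})_{aa}\ge1/\beta$. So $\Delta_a$ has density at most $\sqrt\beta$ on $(0,\infty)$. With $\Delta_0=(KT)^{-2}$, this gives

$$\mathbb E\big[\Delta_a^{-1}\mathbb I(\Delta_a\ge\Delta_0)\big]\le1+2\sqrt\beta\log(KT).$$

Together with (8), this handles the event that all positive gaps are at least $\Delta_0$. The complementary event has probability at most $K\sqrt\beta\,\Delta_0$. By (8) and Cauchy–Schwarz, it contributes $\lesssim TK\sqrt{\Delta_0}=1$. ∎

We now add up three costs.

- Forced pulls are chosen independently of the random effects. By (8), each has expected regret $\lesssim L_0$.
- A task handed to UCB has made $K$ forced pulls, so there are at most $M/K$ such tasks. By Lemma 6, each costs $\lesssim KL_0^2$.
- At most $M$ imitated tasks lie outside $\mathcal U$. By Lemma 4 and (12), the total excess regret of all imitated rounds is at most $\mathbb EM+1$.

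The oracle's regret on tasks that are never imitated is nonnegative, and we discard it. Hence

$$MTR(N,\{T_i\})\lesssim L_0^2\,(\mathbb EM+1).$$

Since $L_0\lesssim\ell$, the bounds (10) and (11) prove both parts of Theorem 1.

For Corollary 1, condition on $\mathcal D_i$. The total variation distance for task $i$ is at most $8KTe^{-L_i}\le\varepsilon_i$ if $i\in\mathcal U$, and at most $1$ otherwise. By convexity and (12), $\sum_iTV_i\le\mathbb EM+1$. The bounds (10) and (11) finish the proof. ∎

## Appendix C: Proof of Theorem 3

**The instances.** Let $x_i$ be uniform on $\{1,\dots,\kappa\}$, and let $\phi(x,a)=\sqrt\kappa\,e_{(x,a)}\in\mathbb R^{\kappa K}$. Then $\mathbb E\,\Phi_i^T\Phi_i=I$ and $\|\Phi_i^T\Phi_i\|=\kappa$.

For each category $x$, draw a special arm $a_x$ uniformly and independently. Choose $\theta$ so that $\phi(x,a)^T\theta=\frac12\mathbb I(a=a_x)$, which gives $\|\theta\|=1/2$. Take $\sigma=1$ and $\Sigma=I/\beta$, where $\beta=C\log(NKT)$ for a large universal constant $C$.

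**The oracle's regret.** Each posterior sample of oracle-TS has the prior $\mathcal N(\mu_i,\Sigma)$ as its marginal law. Let $F$ be the event that some coordinate of some $r_i$, or of some oracle sample, is more than $1/16$ from its prior mean. A union bound gives

$$\mathbb P(F)\le4NKTe^{-\beta/512}\le(NKT)^{-20}.$$

Outside $F$, the special arm is best by at least $3/8$ in every task, and the oracle always pulls it. Since $\mathbb E\operatorname{ran}(r_i)^2\le5K$, the oracle's total regret is at most $NT\sqrt{5K\,\mathbb P(F)}<10^{-4}$.

**The algorithm's regret.** Fix a category $x$. Condition on the order, the metadata, all random effects and the special arms of the other categories. If category $x$ occurs, it has at least $K$ decision points. Let $X_a$ count the pulls of arm $a$ among the first $K$ of them.

Let $P_a$ be the law of the history up to the last of these $K$ points when $a_x=a$. Let $P_0$ be its law when all prior means of category $x$ are zero. The chain rule gives $\mathrm{KL}(P_0\|P_a)=\mathbb E_0X_a/8$. Using Pinsker's and Jensen's inequalities and $\sum_aX_a=K$, we get

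$$\frac1K\sum_a\mathbb E_aX_a\le\frac1K\sum_a\Big(\mathbb E_0X_a+\frac K4\sqrt{\mathbb E_0X_a}\Big)\le1+\frac K4\le\frac{3K}4.$$

So at least $K/4$ of these pulls miss the special arm in expectation. Since $N\ge\kappa$, each category occurs with probability at least $1/2$. The total number of such misses thus has expectation at least $\kappa K/8$, and it never exceeds $\kappa K$.

Outside $F$, each miss costs at least $3/8$. Averaged over $\theta$, the multi-task regret is therefore at least

$$\frac38\,\kappa K\Big(\frac18-\mathbb P(F)\Big)-10^{-4}\ge\frac{\kappa K}{25}.$$

Some $\theta$ in the family attains at least this average. ∎
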